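# Minimax $L^p$ Rates ($2\le p<\infty$) for Deconvolving Gaussian Mixtures from Gaussian Noise: Linear Estimators Are Rate Optimal Only in Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liu (2013) concluded that nonlinear estimators are unnecessary for deconvolution over Besov balls under severely ill-posed noise. We examine this principle on a class where polynomial rates are possible. The density $f$ is an arbitrary location mixture of $N(0,\tau I_d)$, the noise is $N(0,(1-\tau)I_d)$, and the risk is $E\|f_n-f\|_p^p$, with fixed $d\ge1$, $0<\tau<1$ and $2\le p<\infty$. Put $\nu=1-p(1-\tau)$. We prove that the minimax risk has exact order $n^{-p\tau/2}(\ln n)^{(1-p+(d-1)\nu_+)/2}$ if $\nu\ne0$ or $d=1$. In the remaining case this order is correct up to a power of $\ln\ln n$. The minimax risk of linear estimators has exact order $n^{-p\tau/2}(\ln n)^{(d-p)/2}$. Thus nonlinear estimation is needed precisely when $d\ge2$. The optimal rate then has an elbow at $\nu=0$, and for $\nu<0$ its order in $n$ does not depend on the dimension.

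## 1. Introduction and Preliminary

In density deconvolution one observes independent copies $Y_1,\dots,Y_n$ of $Y=X+\epsilon$ and estimates the density $f$ of $X$. The noise $\epsilon$ is independent of $X$ and has a known law. A basic question is whether it suffices to use *linear* estimators,
$$f_n(x)=\frac1n\sum_{i=1}^n\mathcal K(x,Y_i),\tag{1}$$
where $\mathcal K$ is any measurable function, possibly depending on $n$. Kernel estimators and linear wavelet estimators with nonrandom tuning parameters have this form.

In 1996, Donoho et al. [2] gave a negative answer for noiseless data. Over a Besov ball $B^s_{r,q}$ with $L^p$ risk and $r<p$, linear estimators miss the optimal rate, and that rate has an elbow. For severely ill-posed noise, such as the Gaussian, the results of Fan [3], Pensky and Vidakovic [4], Fan and Koo [5], and Lounici and Nickl [6] point the other way. In 2013, Li and Liu [1] showed that a linear wavelet estimator is then optimal even for $r<p$.

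These rates are logarithmic, and faster ones require infinitely smooth densities. The classes of such densities in [4, 7–9] are mainly $L^2$ ellipsoids, which correspond to the matched case $r=p=2$. We study the counterpart of the unmatched case $r=1<p$. Bessel potentials of finite measures lie between $B^s_{1,1}$ and $B^s_{1,\infty}$, and replacing the Bessel kernel by a Gaussian leads to
$$\mathcal M_\tau:=\{G*\gamma_\tau:\ G\text{ is a probability measure on }\mathbb R^d\}.$$
Here $\gamma_s$ is the density of $N(0,sI_d)$. We let $\epsilon$ have density $\gamma_{1-\tau}$, with $0<\tau<1$, so that $Y$ has density $G*\gamma_1$. Any two positive variances reduce to this case by scaling.

Kim and Sen [10] recently used this model on the line for empirical Bayes inference. They obtained a polynomial $L^2$ rate with the sharp power of $n$. For the noiseless problem $\tau=1$, Kim and Guntuboyina [11] found the squared $L^2$ rate $(\ln n)^{d/2}/n$, which a kernel estimator attains.

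Let $\mathcal R_n:=\inf_{f_n}\sup_{f\in\mathcal M_\tau}E\|f_n-f\|_p^p$, and let $\mathcal R_n^L$ be the same infimum over the estimators (1). With $x_+=\max\{x,0\}$, put
$$\nu:=1-p(1-\tau),\qquad \psi_n:=n^{-p\tau/2}(\ln n)^{\frac{1-p+(d-1)\nu_+}{2}},\qquad \psi_n^L:=n^{-p\tau/2}(\ln n)^{\frac{d-p}2}.$$
For $2\le p<\infty$, Theorems 3 and 10 give
$$\mathcal R_n^L\sim\psi_n^L,\qquad\text{and}\qquad \mathcal R_n\sim\psi_n\quad\text{if }\nu\ne0\text{ or }d=1.\tag{2}$$
If $\nu=0$ and $d\ge2$, they give $\psi_n\lesssim\mathcal R_n\lesssim\psi_n(\ln\ln n)^C$. To our knowledge, the multivariate rate, its elbow, and the failure of linear estimators in this model are new.

The upper bound starts from the identity $\|u*\gamma_s\|_2^2=\langle u,u*\gamma_{2s}\rangle$. It reduces the problem to uniform bounds for radial kernels, and suitable kernels have the same height in all dimensions. This is related to Yudin's inequality of Paley type [12], where vanishing of a Fourier transform on one side of a convex curve restricts its values on the curve.

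The lower bound needs many *bounded* perturbations with no spectrum inside a ball and a fixed amount of energy just outside it. Merely rescaling random waves would lose a power of $\ln\ln n$. We remove their peaks instead. For this we combine the multiscale decomposition of a sparse random set into islands (see [13]) with analytic truncation, a classical device in Hardy space theory (see [14]).

Throughout, $n$ is large and $\widehat f(t)=\int f(x)e^{-it\cdot x}dx$. The spectrum of a function is the support of its Fourier transform, and $|E|$ is the Lebesgue measure of $E$. We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Constants may depend on $d,\tau,p$ and on fixed auxiliary choices, but not on $n$ or $G$.

We fix two functions. The first is a real even Schwartz function $V$ with $0\le\widehat V\le1$ and $\widehat V=1$ on $\{|t|\le2\}$. The second is an even probability density $\kappa$ with
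$$\kappa(x)\sim(1+|x|)^{-2d},\qquad \widehat\kappa\ge0,\qquad \operatorname{supp}\widehat\kappa\subseteq\{|t|\le1/4\}.$$
To obtain it, convolve $(1+|x|)^{-2d}$ with a nonnegative even Schwartz function having spectrum in that ball, normalize, and convolve the result with itself.

**Lemma 1.** *Let $F$ be a Schwartz function on $\mathbb R$ with $\int z^jF(z)dz=0$ for $0\le j\le d+1$. For $R\ge1$ define $h$ on $\mathbb R^d$ by $\widehat h(t)=RF((|t|^2-R^2)/2)$. Then*
$$\|h\|_\infty\lesssim1,\qquad\|h\|_2^2\lesssim R^d,\qquad\|\widehat h\|_1\lesssim R^{d-1}.$$
*The constants are polynomially bounded in finitely many Schwartz seminorms of $F$.*

*Proof.* The last two bounds follow from $|\widehat h(t)|\lesssim R(1+R\,||t|-R|)^{-d-1}$.

For the first, write $F(z)=(2\pi)^{-1}\int\widehat F(y)e^{iyz}dy$. Multiply $\widehat h$ by $e^{-\eta|t|^2/2}$, invert the complex Gaussians, and let $\eta\downarrow0$. This gives
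$$h(x)=R\int_{\mathbb R} a(y)e^{-i\phi(y)}dy,\qquad a(y)=\frac{\widehat F(y)}{2\pi(-2\pi iy)^{d/2}},\qquad\phi(y)=\frac12\Big(R^2y+\frac{|x|^2}{y}\Big).$$
Dominated convergence applies because $\widehat F$ vanishes to order $d+2$ at zero.

Consider a dyadic interval $I=\pm[A,2A]$. If $|x|\le RA/2$, then $\phi'$ is monotone on $I$ and at least $3R^2/8$. Otherwise $|\phi''|\ge R^2/(32A)$ on $I$. In both cases van der Corput's lemma [15, Chapter VIII] gives
$$\Big|\int_Iae^{-i\phi}\Big|\lesssim R^{-1}(1+\sqrt A)\Big(\sup_I|a|+\int_I|a'|\Big).$$
Both $a$ and $a'$ are $O(|y|)$ at zero and decrease rapidly at infinity. Hence the sum over all $I$ is $O(R^{-1})$. □

In the rest of this section and in Section 2, let
$$T:=\sqrt{\ln n},\qquad N:=T^{d-1},\qquad z=z(t):=(|t|^2-T^2)/2 .$$
For a finite signed measure or an $L^2$ function $u$, set $S_su:=Tn^{s/2}\gamma_s*u$ and $S_0u:=Tu$. The Fourier multiplier of $S_s$ is $Te^{-sz}$, and
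$$T^{-1}\|S_su\|_2^2=\langle u,S_{2s}u\rangle\qquad(s>0).\tag{3}$$

**Lemma 2.** *For $0<s<1$ there is a smooth real function $m_s$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with the following property. For real $k\in[0,T^2/4]$, define*
$$\widehat B_{s,k}=T\big(1-m_s(z+k)\big)e^{-s(z+k)},\qquad\widehat L_{s,k}=T\,m_s(z+k)e^{(1-s)(z+k)}.$$
*Then*
$$S_su=e^{sk}B_{s,k}*u+e^{-(1-s)k}L_{s,k}*(\sqrt n\,\gamma_1*u),\tag{4}$$
*and both $h=B_{s,k}$ and $h=L_{s,k}$ satisfy*
$$\|h\|_\infty\lesssim1,\qquad\|h\|_2^2\lesssim T^d,\qquad\|\widehat h\|_1\lesssim N.\tag{5}$$
*For $1/2\le s<1$, the constants are $O((1-s)^{-C})$ with $C=C(d)$.*

*Proof.* Identity (4) holds for any $m_s$, because $\sqrt n\,\widehat\gamma_1=e^{-z}$. By Lemma 1 with $R^2=T^2-2k$, the bounds (5) hold once
$$\int(1-m_s(z))z^je^{-sz}dz=\int m_s(z)z^je^{(1-s)z}dz=0\qquad(0\le j\le d+1).$$
List the functions $z^je^{-sz}$ and $z^je^{(1-s)z}$ as $g_1,\dots,g_{2d+4}$. They are linearly independent on every interval. Start with a fixed smooth step function and add $\chi\sum c_ig_i$, where $\chi\ge0$ is a nonzero smooth bump in $(0,1)$. The conditions become a linear system with the invertible Gram matrix $(\int\chi g_ig_l)$.

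This matrix is continuous and invertible for $s\in[1/2,1]$, and the right side of the system is $O((1-s)^{-d-2})$ there. Every seminorm used in Lemma 1 is therefore $O((1-s)^{-C})$. □

Section 2 constructs a linear and a nonlinear estimator and bounds their risks. Section 3 proves the lower bounds, and Section 4 lists what remains open.

## 2. Upper Bound

Let $P_n$ be the empirical measure of $Y_1,\dots,Y_n$. For a probability measure $G$, define the residual $D_G:=\sqrt n(P_n-G*\gamma_1)$, and let $E_G$ denote expectation when $G$ is the true mixing measure. For any two probability measures,
$$\sqrt n\,\gamma_1*u=D_G-D_{G'},\qquad u:=G'-G.\tag{6}$$

Our linear estimator is
$$f_n^L:=T^{-1}n^{(1-\tau)/2}L_{\tau,0}*P_n .$$
The nonlinear one minimizes a contrast. For $d\ge2$ we shall attach to each $G$ a statistic $C_G\ge0$ such that, for all $G,G'$ and every sample,
$$\|S_\tau(G'-G)\|_p^p\lesssim C_G+C_{G'},\qquad\text{and}\qquad E_GC_G\lesssim TN^{\nu_+}.\tag{7}$$
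When $\nu=0$, the second bound has an extra factor $(\ln\ln n)^C$.

Enumerate the set $\mathcal G_0$ of finitely supported probability measures with rational atoms and weights. Let $G_n$ be its first element with $C_{G_n}\le\inf_{\mathcal G_0}C_G+1$, and put $f_n^*:=G_n*\gamma_\tau$. For $d=1$, put $f_n^*:=f_n^L$.

**Theorem 3.** *Let $d\ge1$, $0<\tau<1$ and $2\le p<\infty$. Then*
$$\sup_{f\in\mathcal M_\tau}E\|f_n^L-f\|_p^p\lesssim\psi_n^L,\qquad
\sup_{f\in\mathcal M_\tau}E\|f_n^*-f\|_p^p\lesssim\begin{cases}\psi_n,&\nu\neq0\text{ or }d=1,\\ \psi_n(\ln\ln n)^C,&\text{otherwise.}\end{cases}$$

The proof uses two lemmas, in which $d\ge2$. Put
$$J:=\lceil\ln N\rceil,\qquad \kappa_T:=T^d\kappa(T\cdot),\qquad V_T:=T^dV(T\cdot),\qquad\rho_G:=G*\kappa_T.$$
Since $|V|\lesssim\kappa$ and $G,G'$ are positive,
$$|u*V_T|\lesssim\rho_G+\rho_{G'}\le2\rho_G+|u*\kappa_T|.\tag{8}$$

Fix $s\in(0,1)$ with $s\ne1/2$. Take $h=L_{2s,0}$ if $s<1/2$, and $h=B_{2s-1,J}$ if $s>1/2$. Define
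$$\Theta_G:=1+T^{-d}\!\int_{|t|\le T}|\widehat D_G|^2+\int|h*D_G|\,\rho_G+T^{-d}\|h*D_G\|_2^2+N^{-1}\!\int|\widehat L_{2s-1,J}|\,|\widehat D_G|^2,$$
omitting the last term if $s<1/2$. Write $\Theta:=\Theta_G+\Theta_{G'}$.

**Lemma 4.** *One has $E_G\Theta_G^2\lesssim1$. For all $G,G'$ and every sample,*
$$\|u*\kappa_T\|_2^2\lesssim n^{-3/4}\Theta,\qquad\|S_su\|_2^2\lesssim TN^{(2s-1)_+}\Theta.\tag{9}$$
*For $1/4\le s<1/2$, all constants are $O((1-2s)^{-C})$.*

*Proof.* Under $G$, the residual is a normalized sum of independent centered terms. Expanding the moments gives
$$E_G|\widehat D_G(t)|^4\lesssim1,\qquad E_G|h*D_G(x)|^2\le\|h\|_\infty^2,\qquad E_G\|h*D_G\|_2^4\lesssim\|h\|_2^4 .$$
With (5) and Jensen's inequality, these yield $E_G\Theta_G^2\lesssim1$.

The spectrum of $\kappa_T$ lies in $\{|t|\le T/4\}$. So (6) gives $\|u*\kappa_T\|_2^2\lesssim n^{-1}e^{T^2/16}T^d\Theta$, which implies the first part of (9).

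Let $w=u*V_T$, so that $\|w\|_1\lesssim1$. By (8),
$$|\langle w,h*D_G\rangle|\lesssim\int|h*D_G|\rho_G+\|u*\kappa_T\|_2\|h*D_G\|_2\lesssim\Theta .$$
By symmetry the same holds for $G'$. Hence
$$|\langle w,h*(D_G-D_{G'})\rangle|\lesssim\Theta.\tag{10}$$
Moreover, (3) gives $T^{-1}\|S_su\|_2^2=\langle w,S_{2s}u\rangle+o(1)$, since the difference is $O(Tn^s\int_{|t|\ge2T}e^{-s|t|^2}dt)$.

If $s<1/2$, then (4) reads $S_{2s}u=B_{2s,0}*u+h*(D_G-D_{G'})$. The first term is uniformly bounded, so (10) finishes the proof.

If $s>1/2$, apply (4) with $k=J$ to $S_{2s}u=S_{2s-1}(\sqrt n\gamma_1*u)$. By (6), (10) and Plancherel's identity,
$$|\langle w,S_{2s}u\rangle|\lesssim N^{2s-1}\Theta+N^{2s-2}\int|\widehat L_{2s-1,J}|\,|\widehat D_G-\widehat D_{G'}|^2\lesssim N^{2s-1}\Theta .$$
The assertion about constants follows from Lemma 2. □

For integers $0\le k\le J$, define
$$\lambda_k:=e^{-(1-\tau)k},\qquad\beta_kw:=e^{\tau k}B_{\tau,k}*w,\qquad E_k:=\{x:|\beta_ku(x)|>\lambda_k\}.$$
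The multiplier of $\beta_k$ is $O(Te^{-\tau z})$ and vanishes for $z\le-k$. Therefore
$$\|\beta_kw\|_2\lesssim e^{(\tau-s)k}\|S_sw\|_2\qquad\text{uniformly for }0\le s\le\tau.\tag{11}$$

The set $E_k$ depends on both $G$ and $G'$. The next lemma confines most of it to a small nonrandom set determined by $G$ alone.

**Lemma 5.** *Let $0<s<\min\{\tau,1/2\}$ and $1\le k\le j<J$. For each $G$ there is a set $\Omega=\Omega_{G,k,j}$ with $|\Omega|\lesssim Te^{29j}$ such that, for all $G'$ and every sample,*
$$|E_k\setminus\Omega|\lesssim Te^{-j}\Theta^2 .$$

*Proof.* Let $\mathcal H$ be the real Hilbert space with norm
$$\|w\|_{\mathcal H}^2=\int\frac{w^2}{\rho_G}+T^{-1}\|S_sw\|_2^2 .$$
Using (11) with $s/2$ and then (3), we get $T^{-1}\|\beta_kw\|_2^2\lesssim e^{2j}\langle w,S_sw\rangle$. Split $S_s$ by (4) at the level $l=5j/s$. The second part has multiplier $Tm_s(z+l)e^{-sz}$. This vanishes for $z\ge1-l$, so it is $O(Te^{-5j}e^{-2sz})$. Consequently,
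$$T^{-1}\|\beta_kw\|_2^2\le Ce^{7j}\langle w,B_{s,l}*w\rangle+C'e^{-3j}\|w\|_{\mathcal H}^2.\tag{12}$$

On $L^2(dx/\rho_G)$, the form $\langle w,B_{s,l}*w'\rangle$ has squared Hilbert–Schmidt norm
$$\iint B_{s,l}(x-y)^2\rho_G(x)\rho_G(y)\,dx\,dy\lesssim1 .$$
The inclusion of $\mathcal H$ in that space is a contraction. So on $\mathcal H$ the form is given by a self-adjoint operator of Hilbert–Schmidt norm $O(1)$. Let $\mathcal H_0$ be spanned by its eigenvectors with eigenvalues above $e^{-10j}$. Then $\dim\mathcal H_0\lesssim e^{20j}$, and (12) gives
$$\|\beta_kw\|_2^2\lesssim Te^{-3j}\|w\|_{\mathcal H}^2\qquad(w\perp\mathcal H_0).\tag{13}$$

Let $\Pi(x)$ be the sum of the squares of an $L^2$-orthonormal basis of $\beta_k\mathcal H_0$, and set $\Omega:=\{\Pi>e^{-9j}/T\}$. Since $\int\Pi\lesssim e^{20j}$, the set $\Omega$ has the stated measure. For $w\in\mathcal H_0$ we have $(\beta_kw)^2\le\Pi\,\|\beta_kw\|_2^2$, while (11) gives $\|\beta_kw\|_2^2\lesssim Te^{2j}\|w\|_{\mathcal H}^2$. Thus
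$$\int_{\Omega^c}(\beta_kw)^4\lesssim Te^{-5j}\|w\|_{\mathcal H}^4\qquad(w\in\mathcal H_0).\tag{14}$$

By (8), we can write $u*V_T=w_1+w_2$ with $|w_1|\lesssim\rho_G$ and $|w_2|\lesssim|u*\kappa_T|$. Lemma 4 gives
$$\|S_s(u*V_T)\|_2^2\lesssim T\Theta,\qquad\|S_sw_2\|_2^2\lesssim T^2n^{s-3/4}\Theta .$$
Hence $\|w_1\|_{\mathcal H}^2\lesssim\Theta$. Also, $u-w_1=w_2+(u-u*V_T)$, so for some $c>0$,
$$\|\beta_k(u-w_1)\|_2^2\lesssim T^2N^2n^{-3/4}\Theta+T^2n^\tau\!\int_{|t|\ge2T}\!e^{-\tau|t|^2}dt\lesssim n^{-c}\Theta\lesssim Te^{-3j}\Theta.\tag{15}$$

Now $u$ is the sum of $u-w_1$ and the projections of $w_1$ on $\mathcal H_0$ and $\mathcal H_0^\perp$. At each point of $E_k$, the image under $\beta_k$ of one of these three terms exceeds $\lambda_k/3\ge e^{-j}/3$ in modulus. Markov's inequality and (13)–(15) complete the proof. □

*Proof of Theorem 3.* Put $Z_{G,k}:=L_{\tau,k}*D_G$ and $\Xi_{G,k}:=\cosh Z_{G,k}-1$. A centered variable $U$ bounded by a constant satisfies $Ee^{\pm U/\sqrt n}\le1+CEU^2/n$. It follows that $E_G\Xi_{G,k}\lesssim L_{\tau,k}^2*G*\gamma_1$ pointwise. By (5),
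$$\sup_xE_G\Xi_{G,k}(x)\lesssim1,\qquad E_G\int\Xi_{G,k}\lesssim T^d=TN.\tag{16}$$
Note also that $y^2+|y|^p\lesssim\cosh y-1$.

*The linear estimator.* By (4), $Tn^{\tau/2}(f_n^L-f)=Z_{G,0}-B_{\tau,0}*G$. By (16) and (5), both terms have expected $p$th power norm $O(T^d)$. This gives the bound $\psi_n^L$, which equals $\psi_n$ for $d=1$.

*Reduction to (7).* Let $d\ge2$. If $G\in\mathcal G_0$, then $C_{G_n}\le C_G+1$. So (7) gives the claimed risk bound, because $\psi_n=T^{-p}n^{-p\tau/2}\,TN^{\nu_+}$.

A general $G$ is a weak limit of elements of $\mathcal G_0$. Along such a sequence the targets converge in $L^p$ and the laws of the sample converge in total variation. The loss of $f_n^*$ is bounded, so the risk bound passes to the limit.

*A pointwise decomposition.* Write $v=S_\tau u$ and $\zeta_k=Z_{G,k}-Z_{G',k}$. By (4) and (6),
$$v=\beta_ku+\lambda_k\zeta_k\qquad(0\le k\le J).$$
At a given point, let $k$ be the first index with $|v|>2\lambda_k(1+|\zeta_k|)$, if there is one. Then $|\beta_ku|\ge|v|/2>\lambda_k$, so the point lies in $E_k$. If $k=0$, then $|v|\le2|\beta_0u|\lesssim1$. If $k\ge1$, minimality gives $|v|\lesssim\lambda_k(1+|\zeta_{k-1}|)$.

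If there is no such index, then $|v|\le2\lambda_J(1+|\zeta_J|)$. Treating $|\zeta_J|\le1$ and $|\zeta_J|>1$ separately gives
$$|v|^p\lesssim\lambda_J^{p-2}(\beta_Ju)^2+\lambda_J^p(\zeta_J^2+|\zeta_J|^p).$$

Put $a_k:=\lambda_k^{p-2}\|\beta_ku\|_2^2$, so that $\lambda_k^p|E_k|\le a_k$. Integration yields
$$\|v\|_p^p\lesssim\sum_{k=0}^Ja_k+\sum_{\mu\in\{G,G'\}}\Big(\lambda_J^p\int\Xi_{\mu,J}+\sum_{k=1}^J\lambda_k^p\int_{E_k}|Z_{\mu,k-1}|^p\Big).\tag{17}$$
For $0<s\le\tau$ with $s\ne1/2$, (9) and (11) give
$$a_k\lesssim T\,\Theta\,N^{(2s-1)_+}e^{(\nu+1-2s)k}.\tag{18}$$
We shall also use $\lambda_J^pN\sim N^\nu$.

*The case $\nu\ge0$.* For $b\ge1$ one has $|y|^p\lesssim b^p+e^{-b/2}(\cosh y-1)$. Apply this in the $k$th integral of (17) with $b=1+2(p+1)(J-k)$. Then
$$\|v\|_p^p\lesssim\sum_{k=0}^J(1+J-k)^pa_k+A_G+A_{G'},\qquad A_G:=\lambda_J^p\sum_{k=0}^Je^{k-J}\int\Xi_{G,k},$$
and $E_GA_G\lesssim TN^\nu$ by (16).

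If $\nu>0$, take $s=1/2+\nu/4$. This is at most $\tau$ because $\nu\le2\tau-1$. By (18), the first sum is $O(TN^\nu\Theta)$. So (7) holds with $C_G=TN^\nu\Theta_G+A_G$.

If $\nu=0$, then $\tau\ge1/2$, and we take $s=1/2-1/(4J)$. The constants of Lemma 4 are now $O(J^C)$, and $J\sim\ln\ln n$. Hence $C_G=J^CT\Theta_G+A_G$, with $C$ large enough, satisfies (7) with the stated extra factor.

*The case $\nu<0$.* If $p=2$, then $\tau<1/2$, and Lemma 4 with $s=\tau$ gives (7) for $C_G=T\Theta_G$.

If $p>2$, then $\nu+1<\min\{2\tau,1\}$. So we can fix $s>0$ with
$$(\nu+1)/2<s<\min\{\tau,1/2\}.$$
By (18), $\sum_k(1+k)^pa_k\lesssim T\Theta$. Extend Lemma 5 by putting $\Omega_{G,k,j}=\mathbb R^d$ for $j\ge J$. For all $j\ge k$, (16) gives
$$E_G\int_{\Omega_{G,k,j}}\Xi_{G,k-1}\lesssim Te^{29j}.$$
Lemma 5 also gives
$$\begin{aligned}\int_{E_k}|Z_{G,k-1}|^p&\lesssim k^p|E_k|+\sum_{j\ge k}j^p\,\big|E_k\cap\{|Z_{G,k-1}|>30j\}\big|\\&\lesssim k^p|E_k|+T\Theta^2+\sum_{j\ge k}j^pe^{-30j}\int_{\Omega_{G,k,j}}\Xi_{G,k-1}.\end{aligned}$$
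The same holds for $G'$, since exchanging $G$ and $G'$ leaves $E_k$ unchanged. As $\sum_k\lambda_k^p\lesssim1$, (17) now yields (7) with
$$C_G=T\Theta_G^2+\lambda_J^p\int\Xi_{G,J}+\sum_{k=1}^J\lambda_k^p\sum_{j\ge k}j^pe^{-30j}\int_{\Omega_{G,k,j}}\Xi_{G,k-1}.\qquad\square$$

*Remark 6.* The simplest part of this argument gives a stability estimate for the backward heat equation. Let $\tau<1/2$, and suppose that $\delta=\|(G'-G)*\gamma_1\|_1$ is small. Use (3)–(5) with $k=0$ and with $\delta^{-2}$ in place of $n$. In every dimension,
$$\|(G'-G)*\gamma_\tau\|_2^2\lesssim\delta^{2\tau}\big(\ln(1/\delta)\big)^{-1/2}.$$

## 3. Lower Bound

In this section $T$ is a large number with $T^2\in\mathbb N$, to be chosen in terms of $n$. A periodic function has period $2\pi T$ in each variable. Its Fourier coefficients are denoted by $u_\xi$, for $\xi\in T^{-1}\mathbb Z^d$, and $\|u\|^2:=\sum|u_\xi|^2$.

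We perturb the density $q(x):=T^{-d}\kappa(x/T)$, whose spectrum lies in $\{|t|\le1/(4T)\}$. For bounded periodic $u$,
$$\widehat{qu}=\sum_\xi u_\xi\,\widehat q(\cdot-\xi),\qquad\int qu=u_0,\qquad\int q|u|^2=\|u\|^2,\tag{19}$$
and the terms of the sum have disjoint supports.

Put $\theta=1/(10\sqrt d)$. For each $\xi'\in T^{-1}\mathbb Z^{d-1}\cap[-\theta T,\theta T]^{d-1}$, let $\xi_d$ be the least positive element of $T^{-1}\mathbb Z$ with $|(\xi',\xi_d)|\ge T$. Let $\Lambda$ be the set of these points. For $d=1$, this means $\Lambda=\{T\}$. Then
$$M:=\#\Lambda\sim T^{2d-2},\qquad T\le|\xi|\le T+T^{-1},\qquad\xi_d-|\xi'|\ge T/2\qquad(\xi\in\Lambda).\tag{20}$$

The first part of the next lemma adapts the weighted Plancherel argument of [6] and [1, Lemma 6].

**Lemma 7.** *Let $u$ be bounded and periodic, with $u_\xi=0$ for $|\xi|<T$. For $2\le p<\infty$,*
$$\int\frac{|(qu)*\gamma_1|^2}{q*\gamma_1}\lesssim e^{-T^2}\|u\|^2,\qquad\|(qu)*\gamma_\tau\|_p\gtrsim T^{-d+d/p}e^{-\tau T^2/2}\Big(\sum_{\xi\in\Lambda}|u_\xi|^2\Big)^{1/2}.$$

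*Proof.* We have $q*\gamma_1\gtrsim T^{-d}(1+|x|/T)^{-2d}$. So the first integral is at most a constant times
$$T^d\sum_{|\alpha|\le d}T^{-2|\alpha|}\|\partial^\alpha(\widehat{qu}\,\widehat\gamma_1)\|_2^2 .$$
Since $(1+|x|)^d\kappa\in L^2$, one has $\|\partial^\alpha\widehat q\|_2^2\lesssim T^{2|\alpha|-d}$ for $|\alpha|\le d$. On $\{|t|\ge T-1/(4T)\}$, one has $|\partial^\alpha\widehat\gamma_1|\lesssim T^{|\alpha|}e^{-T^2/2}$. Leibniz's rule and the disjoint supports in (19) give the first bound.

For the second, let $Q(x)=\sum_{\xi\in\Lambda}u_\xi e^{i\xi\cdot x}$. By (19) and (20),
$$\int\big((qu)*\gamma_\tau\big)\,q\overline Q=\frac1{(2\pi)^{d}}\sum_{\xi\in\Lambda}|u_\xi|^2\int\widehat q(t)^2e^{-\tau|\xi+t|^2/2}dt\gtrsim T^{-d}e^{-\tau T^2/2}\|Q\|^2 .$$
The conjugate exponent $p'$ is at most $2$. Hence $\|qQ\|_{p'}\le\|q\|_\infty^{1/p}\|Q\|\lesssim T^{-d/p}\|Q\|$, and Hölder's inequality finishes the proof. □

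The next lemma is the main step. It completes a random wave to a bounded function by adding only frequencies outside the ball of radius $T$.

**Lemma 8.** *Let $d\ge2$, and let $c_\xi$, $\xi\in\Lambda$, be independent circular complex Gaussian variables with $E|c_\xi|^2=1/M$. There is $\delta=\delta(d)>0$ such that, for large $T$, the following holds with probability at least $1/2$. Some real periodic function $u$ satisfies*
$$|u|\le1,\qquad u_\xi=0\ \ (|\xi|<T),\qquad u_\xi=\delta c_\xi\ \ (\xi\in\Lambda).$$

*Proof.* Use the variable $y=Tx$, in which the period is $2\pi T^2$, and set $W(y)=\sum_\Lambda c_\xi e^{i\xi\cdot y/T}$.

*Step 1: covariance.* We claim that
$$|EW(a+y)\overline{W(a)}|\lesssim|y|^{-1/2}\qquad(1\le|y|\le T).\tag{21}$$
The covariance is a Riemann sum. Up to an error $O(|y|/T^2)$, it equals the mean over $\sigma\in[-\theta,\theta]^{d-1}$ of
$$\exp\big(i\sigma\cdot y'+iy_d\sqrt{1-|\sigma|^2}\big).$$
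If $y_d$ is the largest coordinate of $y$ in modulus, the second derivative of the phase in $\sigma_1$ has modulus at least $|y_d|$. If the largest is $y_i$ with $i<d$, the first derivative in $\sigma_i$ is monotone and has modulus at least $|y_i|/2$. Van der Corput's lemma gives (21).

*Step 2: the peaks form islands.* Below, $a$ and $b$ are points of the grid $(\pi/2)\mathbb Z^d$ on the torus. Define
$$r_0=2,\qquad R_k=4^{k+1}r_k,\qquad r_{k+1}=8R_k .$$
Let $k_0$ be the least integer with $2^{k_0}\ge(\ln T)^2$. Since $\ln R_k=O((k+1)^2)$, we have $R_{k_0}=T^{o(1)}$.

For a constant $H$ to be chosen, let $\mathcal E_0=\{a:|W(a)|^2>H\}$. Let $\mathcal E_{k+1}$ consist of those $a\in\mathcal E_k$ for which
$$|W(a)|^2>2^{k+1}H,\qquad\text{or}\qquad r_k<|a-b|\le R_k\ \text{ for some }b\in\mathcal E_k.$$

We also define nonrandom families of finite sets. The family $\mathcal S_0(a)$ contains only $\{a\}$. The family $\mathcal S_{k+1}(a)$ consists of $\{a\}$ and all unions $S\cup S'$ with $S\in\mathcal S_k(a)$, $S'\in\mathcal S_k(b)$ and $r_k<|a-b|\le R_k$. Induction on $k\le k_0$ gives four facts.

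(i) Each $S\in\mathcal S_k(a)$ has at most $2^k$ points, all within $r_k/4$ of $a$. In the unions above, distances between $S$ and $S'$ therefore lie in $[r_k/2,2R_k]$.

(ii) If $a\in\mathcal E_k$, then $\sum_{b\in S}|W(b)|^2>2^kH$ for some $S\in\mathcal S_k(a)$.

(iii) The number $n_k$ of sets in $\mathcal S_k(a)$ is at most $e^{C2^k}$. Indeed, $n_{k+1}\le CR_k^dn_k^2$ and $\sum2^{-k}\ln R_k<\infty$.

(iv) By (i) and (21), the absolute row sums of the covariance matrix of $(W(b))_{b\in S}$ are at most $A:=1+C\sum_j2^jr_j^{-1/2}<\infty$.

By (iv), all eigenvalues of this matrix are at most $A$, so $E\exp\big(\sum_{S}|W|^2/(2A)\big)\le2^{\#S}$. Together with (i)–(iii), this gives
$$P(a\in\mathcal E_k)\le\exp\{2^k(C+\ln2-H/(2A))\}\le e^{-2^k}$$
once $H=H(d)$ is large. The grid has $(4T^2)^d$ points. Hence $\mathcal E_{k_0}$ is empty with probability at least $1/2$, and we assume this from now on.

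On the layer $\mathcal E_k\setminus\mathcal E_{k+1}$ we have $|W|\lesssim2^k$. Any two points of this layer are at distance at most $r_k$ or more than $R_k$. Choose a maximal subset $\mathcal A_k$ of the layer with mutual distances above $R_k$. Then the whole layer lies within $r_k$ of $\mathcal A_k$. We regard $\mathcal A_k$ as a periodic subset of $\mathbb R^d$.

The frequencies of $W$ have modulus below $3/2$. So the sampling formula $W(y)=\sum_{b\in(\pi/2)\mathbb Z^d}W(b)\chi(y-b)$ holds with a fixed Schwartz function $\chi$. It follows that
$$|W(y)|\lesssim1+\sum_{k<k_0}2^k\sum_{a\in\mathcal A_k}\kappa\Big(\frac{y-a}{r_k}\Big).\tag{22}$$

*Step 3: a majorant with spectrum in a double cone.* Let $V_1$ be the one-dimensional version of $V$. Put
$$g_k(t)=\frac1{1+(t/r_k)^2},\qquad\widetilde g_k=g_k*\big(R_k^{-1}V_1(\cdot/R_k)\big),\qquad\Psi_k(y)=\kappa(y/R_k)\,(g_k-\widetilde g_k)(y_d).$$
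Then $\|\widetilde g_k\|_\infty\lesssim r_k/R_k$. The transform $\widehat\Psi_k$ decays exponentially and is supported in $\{|\eta'|\le1/(4R_k),\ |\eta_d|\ge1/R_k\}$.

For $|y|\le R_k$ we have $\kappa(y/r_k)\lesssim\kappa(y/R_k)g_k(y_d)$. For $|y|>R_k$ we have $\kappa(y/r_k)\lesssim(r_k/R_k)\kappa(y/R_k)$. Therefore, everywhere,
$$\kappa(y/r_k)\le C\Psi_k(y)+C'4^{-k}\kappa(y/R_k).$$
Since $\mathcal A_k$ is $R_k$-separated, $\sum_{a\in\mathcal A_k}\kappa((y-a)/R_k)\lesssim1$. Substitute these bounds in (22) and use $\sum2^k4^{-k}<\infty$. We obtain constants $C_1,C_2$, depending only on $d$, with
$$1+|W|\le C_1+\Psi,\qquad\Psi:=C_2\sum_{k<k_0}2^k\sum_{a\in\mathcal A_k}\Psi_k(\cdot-a).\tag{23}$$

*Step 4: analytic truncation.* Return to the variable $x$. Since $R_{k_0}\le T$, the real periodic function $\Psi$ has an absolutely convergent Fourier series supported in $\Gamma\cup(-\Gamma)$, where
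$$\Gamma:=\{\eta:\ \eta_d\ge|\eta'|,\ \eta_d\ge1\}.$$
Thus $\Psi=\operatorname{Re}\Phi$ for a continuous periodic $\Phi$ with spectrum in $\Gamma$. By (23),
$$F:=\frac1{C_1+\Phi}=\int_0^\infty e^{-C_1t}e^{-t\Phi}dt\qquad\text{satisfies}\qquad|WF|\le1,$$
and the integral converges uniformly. The set $\Gamma$ is closed under addition, so $e^{-t\Phi}-1$ has spectrum in $\Gamma$. Hence $F-1/C_1$ does too.

For $\xi\in\Lambda$ and $\eta\in\Gamma$, (20) gives $\xi\cdot\eta\ge T/2$, and so $|\xi+\eta|>T+T^{-1}$. Therefore $WF$ equals $W/C_1$ plus terms whose frequencies have modulus above $T+T^{-1}$. The function $u=\operatorname{Re}(WF)$ has the required properties, with $\delta=1/(2C_1)$. □

We also need the standard consequences of the inequalities of Fano and Pinsker. Here $K$ denotes the Kullback divergence.

**Lemma 9** (see [16, Chapter 2]). *Let $P_0,P_1,\dots,P_m$ be probability measures with $K(P_l,P_0)\le K_0$ for all $l$, where $m\ge2$. Every test among $P_1,\dots,P_m$ has maximal error probability at least $1-(K_0+\ln2)/\ln m$. If $m=2$, that probability is also at least $1/2-\sqrt{K_0/2}$.*

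**Theorem 10.** *Let $d\ge1$, $0<\tau<1$ and $2\le p<\infty$. Then*
$$\mathcal R_n\gtrsim\psi_n,\qquad\mathcal R_n^L\gtrsim\psi_n^L .$$

*Proof.* Let $u$ be real and periodic, with $|u|\le1$ and $u_\xi=0$ for $|\xi|<T$. By (19), $q(1+u)$ is a probability density. Let $P_u$ be the law of the sample when this is the mixing density. The Kullback divergence is at most the $\chi^2$ divergence, so Lemma 7 gives
$$K(P_u,P_0)\lesssim ne^{-T^2}.\tag{24}$$

*One direction.* First let $d=1$. Take $u=\pm\cos Tx$ and $T^2=\lceil\ln n+C_0\rceil$ with $C_0$ large. By (24) and Lemmas 7 and 9,
$$\mathcal R_n\gtrsim n^{-p\tau/2}(\ln n)^{(1-p)/2}.\tag{25}$$
For $d\ge2$, take the products of these two mixing measures with the point mass at $0\in\mathbb R^{d-1}$. The divergences are unchanged, and the $L^p$ distance is multiplied by a constant. So (25) holds for every $d$.

*Many directions.* Let $d\ge2$ and $T^2=\lceil\ln n-(d-1)\ln\ln n+C_0\rceil$. The Gaussian vector in Lemma 8 has density at most $(M/\pi)^M$. A ball of radius $1/e$ in $\mathbb C^M$ therefore has probability at most $M^Me^{-2M}/M!\le e^{-M}$. So the event in Lemma 8 contains at least $e^M/2$ vectors with mutual distances at least $1/e$.

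Take the corresponding functions $u$. By Lemma 7, the targets $(q(1+u))*\gamma_\tau$ have mutual $L^p$ distances $\gtrsim T^{-d+d/p}e^{-\tau T^2/2}$. By (24) and (20), all divergences from $P_0$ are at most $M/4$ when $C_0$ is large. Lemma 9 now gives
$$\mathcal R_n\gtrsim T^{-d(p-1)}e^{-p\tau T^2/2}\sim n^{-p\tau/2}(\ln n)^{(1-p+(d-1)\nu)/2}.\tag{26}$$
Together, (25) and (26) prove $\mathcal R_n\gtrsim\psi_n$.

*Linear estimators.* Let $T^2=\lceil\ln n\rceil$, and suppose that (1) has maximal risk $r^p<\infty$. Define
$$b(x,a)=\int\mathcal K(x,y)\gamma_1(y-a)dy-\gamma_\tau(x-a).$$
This is the bias at $x$ when $G$ is the point mass at $a$. Hence $\int|b(x,a)|^pdx\le r^p$ for every $a$.

Let $\sigma^2(x)$ be the variance of $\mathcal K(x,Y)$ when $Y$ has density $q*\gamma_1$. Since $p\ge2$, we have $\int(\sigma^2/n)^{p/2}\le r^p$. By Fubini's theorem and Jensen's inequality, some $x$ with $|x|\le T$ satisfies
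$$\Big(\int b(x,a)^2q(a)da\Big)^{1/2}+\frac{\sigma(x)}{\sqrt n}\lesssim rT^{-d/p}.\tag{27}$$

For this $x$, put $u(a)=M^{-1/2}\sum_{\xi\in\Lambda}e^{i\xi\cdot(a-x)}$. Then $\|u\|=1$, $\int qu=0$, and
$$\big((qu)*\gamma_\tau\big)(x)=\int\mathcal K(x,y)\big((qu)*\gamma_1\big)(y)dy-\int b(x,a)q(a)u(a)da .$$
In the first integral we may subtract from $\mathcal K(x,\cdot)$ its mean under $q*\gamma_1$. The Cauchy–Schwarz inequality, Lemma 7 and (27) then bound the right side by $CrT^{-d/p}$.

On the other hand, $\widehat q\ge0$, and $|t\cdot x|\le1/4$ on its support. So the real part of the left side is
$$\frac{M^{-1/2}}{(2\pi)^d}\sum_{\xi\in\Lambda}\int\widehat q(t)\cos(t\cdot x)e^{-\tau|\xi+t|^2/2}dt\gtrsim M^{1/2}T^{-d}n^{-\tau/2}\sim T^{-1}n^{-\tau/2}.$$
Hence $r^p\gtrsim T^{d-p}n^{-p\tau/2}\sim\psi_n^L$. □

*Remark 11.* Theorems 3 and 10 prove (2). For $\nu\ne0$, the price of linearity is
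$$\mathcal R_n^L/\mathcal R_n\sim(\ln n)^{\frac{d-1}2\min\{1,\ p(1-\tau)\}}.$$
For $\nu=0$ this holds up to a power of $\ln\ln n$. So the ratio is bounded for $d=1$ and tends to infinity for every $d\ge2$.

*Remark 12.* For $p=2$, linear estimators have the optimal order $n^{-\tau}(\ln n)^{d/2-1}$, whereas
$$\mathcal R_n\sim\begin{cases}n^{-\tau}(\ln n)^{-1/2},&0<\tau<1/2,\\ n^{-\tau}(\ln n)^{(d-1)\tau-d/2},&1/2<\tau<1.\end{cases}$$
Thus, when the noise variance exceeds the component variance, the dimension affects only the constant. This differs from the noiseless rate in [11], whose logarithmic factor grows with $d$.

## 4. Concluding Remarks

For Gaussian mixtures under Gaussian noise and $2\le p<\infty$, the conclusion of [1] that linear estimators suffice remains true on the line and fails in all higher dimensions. The two parts of the lower bound explain the elbow. When $\nu<0$, a least favorable pair of mixing measures lies on a line and differs by a single oscillation. When $\nu>0$, a least favorable family is spread over a ball of radius of order $\sqrt{\ln n}$ and oscillates in many directions at once.

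The result is not exact in one case. For $\nu=0$ and $d\ge2$, the powers of $n$ and $\ln n$ are determined, but a factor $(\ln\ln n)^C$ separates the two bounds. The range $1\le p<2$ is not treated. The mixing measures in Section 3 spread out as $n$ grows, so our lower bounds do not apply when $G$ is confined to a fixed compact set.

Finally, $f_n^*$ depends on $\tau$ and $p$, and we make no claim about the cost of computing it. It remains open whether the nonparametric maximum likelihood estimator attains $\psi_n$.
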